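# Linear Adaptation to Time-Varying Parameters with Order-Optimal $\mathcal L_1$ Gain for Regressors Known in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear update law with $p$ states is shown to exist for every regression with $p$ time-varying parameters whose regressor is known in advance, with the following property. The integrated prediction error plus the path length of the estimate is at most $4(p+1)$ times the sum of the initial error, the path length of the true parameters, and the integrated disturbance. No excitation and no parameter bounds are needed. The order is optimal, since every linear law has a worst-case constant of at least $p$. A linear law that cannot see the future regressor has a worst-case constant of at least $p^2/128$. The update gain is obtained from Kalman gains by a nonconstructive fixed-point argument. For fully actuated nonlinear systems whose parameters are bounded and have bounded mean speed, the law, with leakage and a growing adaptation gain, yields semi-global exponential tracking. The bound on the mean speed of the estimate is independent of that gain.

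## I. Introduction

When uncertain parameters vary with time, an adaptive controller should work only as hard as the actual variation demands. Classical robust update laws give mean-square error bounds [2], and sharper results for time-varying learning rates rely on excitation [3]. Patil, Sun, Bhasin, and Dixon [1] obtain asymptotic tracking with an update law built from the desired regressor and the sign of the tracking error. Their motivation is adaptation that scales with the uncertainty rather than with its worst case. However, their signum gain must dominate worst-case bounds, which do not vanish even for constant parameters.

This motivation can be made quantitative. Consider the regression
$$y(t)=W(t)\theta(t)+d(t),\qquad \theta(t)\in\mathbb R^p, \tag{1}$$
with estimate $\hat\theta$, estimation error $\tilde\theta\triangleq\theta-\hat\theta$, and prediction error $\varepsilon\triangleq y-W\hat\theta$. Adaptation scales with the actual variation if
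$$\int_s^t\big(\|\varepsilon\|+\|\dot{\hat\theta}\|\big)\le C\Big(\|\tilde\theta(s)\|+\int_s^t\big(\|\dot\theta\|+\|d\|\big)\Big), \tag{2}$$
with $C$ independent of the regressor. This inequality covers slow drift and abrupt changes alike, and it limits the total size of all bursts.

The difficulty is visible for $p=2$. Let $W=[\cos\omega t\ \ \sin\omega t]$ and $W_\perp=[-\sin\omega t\ \ \cos\omega t]$, with $\theta$ constant, $d=0$, and $\eta\triangleq W_\perp\tilde\theta$. The gradient law $\dot{\hat\theta}=\gamma W^T\varepsilon$ gives the stable system
$$\dot\varepsilon=\omega\eta-\gamma\varepsilon,\qquad\dot\eta=-\omega\varepsilon .$$
Starting from $(\varepsilon,\eta)=(0,1)$, it yields $\int_0^\infty\varepsilon=1/\omega$. Hence (2) fails as $\omega\to0$, however $\gamma$ is tuned. The oblique law $\dot{\hat\theta}=(W+W_\perp)^T\varepsilon/\sqrt2$ gives $\int_0^\infty|\varepsilon|<\sqrt2$ for small $\omega>0$. The question is whether such a direction exists for every regressor in every dimension.

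The closest results come from convex body chasing [4], [5]. Sellke [6] and Argue *et al.* [7] obtained competitive ratios linear in the dimension. For piecewise continuous data, [6, Theorem 4.1] gives (2) for $s=0$ with $C=p+1$, without knowledge of the future regressor. That estimator is nonlinear, and its state is a convex function determined by the entire history. It was applied to time-varying systems in [8]. Christianson [9] recently proved a linear lower bound for chasing convex bodies. To the best of the author's knowledge, no polynomial constant in (2) was known for an estimator that is linear in $y$, as gradient, least-squares, and Kalman estimators are.

This paper determines the optimal order for linear laws when the regressor is known in advance, as the desired regressor of [1] is for a planned trajectory. A law $\dot{\hat\theta}=G(t)\varepsilon$ with $\|G\|\le1$ achieves $C=4(p+1)$ on every time interval, and no linear law achieves $C<p$. Advance knowledge is essential, because without it every linear law has $C\ge p^2/128$. Desired compensation [10] therefore allows a linear law to reach an order that otherwise requires nonlinear adaptation.

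The proof has two steps. First, a normalized Kalman filter is shown to be good on average over the parameter changes anticipated by its noise model. This step is a time-varying counterpart of the Hankel-operator bounds on impulse responses in [11], [12]. Second, the noise model is selected so that no parameter change is worse than the average. A similar passage from average to worst case is used in oblivious routing [13], where it produces a mixture of solutions. Here Nash's fixed-point map [14] produces a single filter.

## II. Dynamic Model

As in [1], the plant is
$$\dot x=Y(x,t)\theta(t)+u, \tag{3}$$
where $x,u\in\mathbb R^n$, the regressor $Y(x,t)\in\mathbb R^{n\times p}$ is known, and $\theta$ is unknown. An additive disturbance can be included in $\theta$, but no rank condition is imposed on $Y$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. Let $c_p\triangleq2p+1$.

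In (1), $W$ is a measurable, locally bounded matrix with any number of rows, $\theta$ is locally absolutely continuous, and $d$ is locally integrable. The two assumptions that follow are used only for the closed-loop result, Theorem 2.

**Assumption 1.** There are known constants $\bar\theta,\zeta$ such that $\|\theta(t)\|\le\bar\theta$ and $\int_t^{t+1}\|\dot\theta\|\le\zeta$ for all $t\ge0$.

## III. Control Design

### A. Control Objective

Let $x_d$ be a reference trajectory, and define $e\triangleq x-x_d$ and $Y_d(t)\triangleq Y(x_d(t),t)$. The goal is to drive $e$ to zero with an estimate whose motion is governed by the actual motion of $\theta$.

**Assumption 2.** The reference is continuously differentiable and known in advance, and $x_d,\dot x_d,Y_d$ are bounded. The regressor $Y$ is continuous and locally Lipschitz in $x$, and $\|Y(x,t)-Y_d(t)\|\le L(\|e\|)\|e\|$ for a known nondecreasing function $L$.

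### B. Control and Update Law Development

The update law for (1) is
$$\dot{\hat\theta}=G(t)\varepsilon. \tag{4}$$
Let $\Phi(t,s)$ denote the transition matrix of $\dot v=-GWv$. On a finite horizon, $G$ is selected from the family
$$\dot S=Q-\frac{SW^TWS}{\rho},\qquad S(0)=\delta I,\qquad \rho\triangleq\delta+\|SW^T\|_F,\qquad G\triangleq\frac{SW^T}{\rho}, \tag{5}$$
where $\delta>0$ and $Q(t)\succeq0$. This is a Kalman gain whose measurement weight $\rho$ enforces $\|G\|\le1$. Lemma 2 in the Appendix selects $Q$, and Theorem 1 produces a smooth gain on the infinite horizon.

For the plant (3), fix $\alpha,\sigma,\gamma_0>0$ and $\lambda\ge0$, and let
$$\gamma(t)\triangleq\gamma_0\exp(\lambda t),\qquad W\triangleq\begin{bmatrix}\gamma Y_d\\ \sigma I_p\end{bmatrix}.$$
Let $G=[G_1\ \ G_2]$ be the gain given by Theorem 1 for this $W$. The controller is
$$u\triangleq-Y(x,t)\hat\theta-\alpha e+\dot x_d,\qquad\hat\theta\triangleq\chi+\gamma G_1e, \tag{6}$$
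$$\dot\chi\triangleq\Big(\alpha\gamma G_1-\frac{d}{dt}(\gamma G_1)\Big)e-\sigma G_2\hat\theta, \tag{7}$$
with $\chi(0)$ chosen so that $\hat\theta(0)=0$. It contains no signum term or projection and does not use $\dot x$. The closed loop satisfies
$$\dot e=-\alpha e+Y\tilde\theta,\qquad\dot{\hat\theta}=G(W\tilde\theta+d),\qquad d\triangleq\begin{bmatrix}\gamma(Y-Y_d)\tilde\theta\\-\sigma\theta\end{bmatrix}. \tag{8}$$

## IV. Stability Analysis

**Theorem 1.** *For every measurable, locally bounded $W$ on $[0,\infty)$ with $p$ columns, there is a $C^\infty$ gain $G$, depending on the whole function $W$, such that $\|G(t)\|\le1$ and*
$$\int_s^\infty\|W(t)\Phi(t,s)v\|\,dt\le c_p\|v\|\qquad\forall s\ge0,\ v\in\mathbb R^p. \tag{9}$$
*The law (4) then satisfies (2) with $C=4(p+1)$ for all $\theta$, $d$, $\hat\theta(0)$, and $0\le s\le t$.*

*Proof:* For each positive integer $j$, let $G^j$ be the gain from Lemma 2 with horizon $j$ and tolerance $1/j$, extended by zero. A subsequence converges weak-$*$ in $\mathcal L_\infty$ to a gain $G^\infty$ with $\|G^\infty\|\le1$ almost everywhere.

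Fix $s$ and an initial vector at time $s$. The solutions of $\dot v=-G^jWv$ are uniformly bounded and uniformly Lipschitz on compact intervals, so a further subsequence converges locally uniformly. Passing to the limit in the integral equation shows that the limit solves $\dot v=-G^\infty Wv$. Therefore $G^\infty$ satisfies (9) with constant $2p$. Since $\|\dot v\|\le\|Wv\|$, its transition matrix has norm at most $1+2p=c_p$ for $t\ge s$.

Let $\epsilon>0$. On each unit interval, set $G^\infty$ to zero near the endpoints and mollify. This gives a smooth $G$ with
$$\|G\|\le1,\qquad\int_0^\infty\|G-G^\infty\|\,\|W\|\le\epsilon .$$
Write $\dot v=-GWv$ as $\dot v=-G^\infty Wv+(G^\infty-G)Wv$. Variation of constants and Gronwall's inequality give $\|v(t)\|\le c_p\exp(c_p\epsilon)\|v(s)\|$, and hence
$$\int_s^\infty\|Wv\|\le2p\big(1+\epsilon c_p\exp(c_p\epsilon)\big)\|v(s)\|.$$
A sufficiently small $\epsilon$ yields (9).

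Finally, (4) gives $\dot{\tilde\theta}=-GW\tilde\theta+\dot\theta-Gd$. By variation of constants, Fubini's theorem, and (9),
$$\int_s^t\|W\tilde\theta\|\le c_p\Big(\|\tilde\theta(s)\|+\int_s^t\big(\|\dot\theta\|+\|d\|\big)\Big).$$
Since $\|\dot{\hat\theta}\|\le\|\varepsilon\|\le\|W\tilde\theta\|+\|d\|$, (2) holds with $C=2(c_p+1)=4(p+1)$. ∎

To state the closed-loop result, define
$$B\triangleq1+\frac{\gamma_0}{2}\|e(0)\|+c_p(1+2c_p)\bar\theta+c_p\Big(1+\frac{2c_p}{\sigma}\Big)\zeta,\qquad\ell\triangleq B\,L(2B/\gamma_0).$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let*
$$\alpha\ge\max\{2\lambda+(4c_p+2)\ell,\ \sigma/c_p\}. \tag{10}$$
*Then the solution of (3), (6), (7) exists for all $t\ge0$, the signals $x,\hat\theta,\chi,u$ are bounded, and*
$$\|e(t)\|\le\frac{2B}{\gamma_0}\exp(-\lambda t).$$
*Moreover, for all $0\le s\le t$,*
$$\int_s^t\Big(\|\dot{\hat\theta}\|+\frac{\alpha\gamma}{4}\|e\|\Big)\le2B+(4p+3)\int_s^t\big(\|\dot\theta\|+\sigma\bar\theta\big). \tag{11}$$

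*Proof:* Define
$$N(t,v)\triangleq\int_t^\infty\|W(\tau)\Phi(\tau,t)v\|\,d\tau .$$
This function is a seminorm in $v$ and is locally Lipschitz in $(t,v)$. Because $\|Wv\|\ge\sigma\|v\|$, (9) shows that $\Phi(\tau,t)v$ tends to zero along a sequence of times. Its speed is at most the integrand in $N$. Thus
$$\|v\|\le N(t,v)\le c_p\|v\|.$$
Along $\dot v=-GWv$, the derivative of $N$ is $-\|Wv\|$. Since $N$ is $c_p$-Lipschitz in $v$, (8) gives, almost everywhere,
$$\frac{d}{dt}N(t,\tilde\theta)\le-\|W\tilde\theta\|+c_p\big(\|\dot\theta\|+\|d\|\big).$$

Let $z\triangleq\gamma e$, and consider the candidate Lyapunov function
$$V\triangleq N(t,\tilde\theta)+\tfrac12\|z\| ,$$
which satisfies $V(0)\le c_p\bar\theta+\gamma_0\|e(0)\|/2<B$. While $V\le B$, one has $\|\tilde\theta\|\le B$ and $\|e\|\le2B/\gamma_0$. Therefore
$$\|d\|\le\ell\|z\|+\sigma\bar\theta,\qquad\frac{d}{dt}\|z\|\le-(\alpha-\lambda-\ell)\|z\|+\|W\tilde\theta\| .$$
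Using (10),
$$\dot V\le-\frac12\|W\tilde\theta\|-\frac\alpha4\|z\|+c_p\big(\|\dot\theta\|+\sigma\bar\theta\big). \tag{12}$$
The first two terms sum to at most $-aV$, where $a\triangleq\sigma/(2c_p)$. By Assumption 1,
$$\int_0^t\exp(-a(t-\tau))\|\dot\theta(\tau)\|\,d\tau\le\frac{\zeta}{1-\exp(-a)}\le\zeta\Big(1+\frac1a\Big).$$
The comparison lemma gives $V\le B-1$, so $V$ never reaches $B$.

Consequently $\tilde\theta$, $z$, and $\chi=\hat\theta-G_1z$ are bounded, the solution is complete, and $\|e\|\le2B/\gamma$. Assumption 2 then bounds $x$ and $u$. To obtain (11), integrate (12) and use $\|\dot{\hat\theta}\|\le\|W\tilde\theta\|+\ell\|z\|+\sigma\bar\theta$ with $\ell\le\alpha/4$. ∎

*Remark 1.* By (11), the long-run mean speed of $\hat\theta$ is at most $4p+3$ times the sum of $\sigma\bar\theta$ and the actual mean speed of $\theta$. This bound involves neither $\gamma$ nor $\dot Y_d$, and $\ddot\theta$ need not exist. For $\lambda=0$, the adaptation gain $\gamma G_1$ is bounded, and the bound on the mean tracking error is linear in the same sum. Exponential tracking uses $\lambda>0$ and hence a growing gain, a device also found in [15]. Condition (10) depends on the initial error and on the bounds in Assumption 1, unless $Y$ is independent of $x$.

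## V. Optimality

This section considers (1) with scalar $y$, $d=0$, and piecewise constant $W$.

- A *linear law* assigns to each $W$ a causal linear map from $y$ to a locally absolutely continuous $\hat\theta$ with $\hat\theta(0)=0$. Its memory is unrestricted.
- The law is *nonanticipative* if $\hat\theta$ on $[0,t]$ depends only on $W$ and $y$ on $[0,t]$.
- The law *has gain $C$* if (2) holds with $s=0$ for all such $W$, all $\theta$, and all $t$.

**Theorem 3.** *If a linear law has gain $C$, then $C\ge p$. If it is also nonanticipative, then $C\ge p^2/128$.*

The proof uses finite sequences of equations $a_i^Tx=b_i$. The *cost* of points $x_1,\dots,x_H$ is
$$\sum_{i=1}^H|b_i-a_i^Tx_i|+\sum_{i=2}^H\|x_i-x_{i-1}\|.$$
A *$(k,R)$-block* is a random sequence $(a_i,b_i,\vartheta_i)_{i=1}^H$ in $\mathbb R^k\times\mathbb R\times\mathbb R^k$, with fixed length and finitely many outcomes, such that:

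1. $a_i^T\vartheta_i=b_i$, $\vartheta_1=\vartheta_H=0$, and the path $(\vartheta_i)$ has expected length at most $1$.
2. Every rule that selects $x_i$ from $(a_1,b_1),\dots,(a_i,b_i)$ has expected cost at least $R$.

By the triangle inequality, $a=(2,2,2)$, $b=(0,1,0)$, $\vartheta=(0,\frac12,0)$ is a deterministic $(1,1)$-block.

*Proof of Theorem 3:* Fix a $(k,R)$-block with $k\le p$, and let $m\triangleq p-k$. Suppose that the block is deterministic or that the law is nonanticipative. It is shown below that
$$C\ge(m+1)R. \tag{13}$$
The deterministic block then gives $C\ge p$. For a nonanticipative law, Lemma 3 with $k=\lceil p/2\rceil$ gives $C\ge k(p-k+1)/32\ge p^2/128$. The idea behind (13) is to add $m$ parameters that must be learned on widely separated time scales. By linearity, one brief parameter change then produces an error on each of these scales.

*Step 1: Sampling.* Consider equations $a_i^Tx=b_i$ in $\mathbb R^p$ and a sequence of points satisfying them. Set $(W,y)=(a_i^T,b_i)$ on $[2i-1,2i)$ and $(W,y)=0$ elsewhere. These data are generated by a parameter that starts at zero and moves between the given points while $W=0$.

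The averages $\int_{2i-1}^{2i}\hat\theta$ depend linearly and causally on $(b_i)$. Their cost, including the initial move from zero, is at most the left side of (2). It is therefore at most $C$ times the length of the given path from zero.

*Step 2: The regressor.* Let $h$ be a large integer. Define $\epsilon_l\triangleq h^{1-2l}$, $h_l\triangleq h^{2l}$, and $J\triangleq h_m$. Let $\varsigma_{jl}=\pm1$ according to the $l$th binary digit of $j$, and set
$$c_j\triangleq(\epsilon_l\varsigma_{jl})_{l=1}^m,\qquad\text{so that }\|c_j\|\le m/h.$$
Concatenate $J$ independent copies of the block. Given $\xi\in\mathbb R^J$, replace each equation $(a,b)$ in copy $j$ by the following equation for $(x,w)\in\mathbb R^k\times\mathbb R^m$:
$$a^Tx+b\,c_j^Tw=\xi_jb .$$
The regressor does not depend on $\xi$. For any $\nu_1,\dots,\nu_J\in\mathbb R^m$, the points $((\xi_j-c_j^T\nu_j)\vartheta,\ \nu_j)$ satisfy these equations. The expected cost of the law is thus at most $C\,D(\xi)$, where
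$$D(\xi)\triangleq\inf_{\nu:\ \nu_0=0}\ \sum_j\big(|\xi_j-c_j^T\nu_j|+\|\nu_j-\nu_{j-1}\|\big).$$

Let $w_j$ be the $w$-component of the last sampled estimate before copy $j$, with $w_1=0$. Let $\bar b$ bound $\sum_i|b_i|$ in the block. Freezing $w$ at $w_j$ changes the sum of residuals in copy $j$ by at most $\bar bm/h$ times the distance traveled in that copy. Conditioning on the earlier copies and applying property 2 after scaling gives
$$(1+\bar bm/h)\,\mathbb E[\text{cost in copy }j]\ge R\,\mathbb E|\xi_j-c_j^Tw_j| .$$
By linearity and causality, $\mathbb Ew_j=\sum_{i<j}Z_{ji}\xi_i$ for fixed vectors $Z_{ji}$. Let $K_{ji}\triangleq c_j^TZ_{ji}$ and $C'\triangleq(1+\bar bm/h)C/R$. Jensen's inequality yields
$$\sum_j\Big|\xi_j-\sum_{i<j}K_{ji}\xi_i\Big|\le C'D(\xi),\qquad\sum_{j<J}\|\mathbb Ew_{j+1}-\mathbb Ew_j\|\le C\,D(\xi). \tag{14}$$
If $\xi$ is the $i$th coordinate vector, then $D(\xi)\le1$. Hence the sequence $(Z_{ji})_j$ has norm and total variation at most $C$, and
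$$1+\sum_{j>i}|K_{ji}|\le C'. \tag{15}$$

*Step 3: Separation of scales.* Fix $l\in\{1,\dots,m\}$, and partition $\{1,\dots,J\}$ into intervals of length $h_l$. For one such interval $I$, let $\xi_j=\varsigma_{jl}$ for $j\ge\min I$, and $\xi_j=0$ otherwise. A single jump in coordinate $l$ of $\nu$ shows that $D(\xi)\le1/\epsilon_l=h_l/h$. Then (14) implies
$$\sum_{i,j\in I,\ i<j}\varsigma_{il}\varsigma_{jl}K_{ji}\ge h_l(1-C'/h). \tag{16}$$

For fixed $i\in I$, sum the expression
$$\varsigma_{jl}K_{ji}=\sum_{l'=1}^m\epsilon_{l'}\varsigma_{jl}\varsigma_{jl'}(Z_{ji})_{l'}$$
over those $j\in I$ with $0<j-i\le h_{l-1}$. The term $l'=l$ contributes at most $\epsilon_lh_{l-1}C=C/h$ in absolute value. For $l'\ne l$, the sequence $\varsigma_{jl}\varsigma_{jl'}$ has period $2^m$ and mean zero. Summation by parts bounds its contribution by $2^{m+1}C/h$.

Removing these pairs from (16) and summing over the intervals $I$ gives
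$$\sum_{h_{l-1}<j-i\le h_l}|K_{ji}|\ge J\Big(1-\frac{C'+m2^{m+1}C}{h}\Big).$$
These ranges of $j-i$ are disjoint for different $l$. Summing over $l$ and comparing with the sum of (15) over $i$ gives $C'-1\ge m-O(1/h)$. Letting $h\to\infty$ proves (13). ∎

## VI. Conclusion

For regressors known in advance, the best constant in (2) among linear update laws lies between $p$ and $4(p+1)$. The upper bound is attained with $p$ states and a gain of norm at most one, without excitation. Nonanticipative linear laws need a constant of order at least $p^2$, whereas the nonlinear estimator of [6] achieves $p+1$.

Two questions are not settled here. The first is how to compute the gain efficiently, since its existence is proved by a fixed point and a limit. The second is whether any nonanticipative linear law achieves a polynomial constant.

## References

[1] O. S. Patil, R. Sun, S. Bhasin, and W. E. Dixon, "Adaptive control of time-varying parameter systems with asymptotic tracking," arXiv:2007.11801, 2020.

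[2] P. Ioannou and J. Sun, *Robust Adaptive Control*. Prentice Hall, 1996.

[3] J. E. Gaudio, A. M. Annaswamy, E. Lavretsky, and M. A. Bolender, "Parameter estimation in adaptive control of time-varying systems under a range of excitation conditions," arXiv:1911.03810, 2019.

[4] J. Friedman and N. Linial, "On convex body chasing," *Discrete Comput. Geom.*, vol. 9, 1993.

[5] A. Antoniadis, N. Barcelo, M. Nugent, K. Pruhs, K. Schewior, and M. Scquizzato, "Chasing convex bodies and functions," in *Proc. LATIN*, 2016.

[6] M. Sellke, "Chasing convex bodies optimally," arXiv:1905.11968, 2019.

[7] C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, "Chasing convex bodies with linear competitive ratio," arXiv:1905.11877, 2019.

[8] J. Yu, V. Gupta, and A. Wierman, "Online adversarial stabilization of unknown linear time-varying systems," arXiv:2304.02878, 2023.

[9] N. Christianson, "A linear lower bound for convex body chasing in every norm," arXiv:2610.32670, 2026.

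[10] N. Sadegh and R. Horowitz, "Stability and robustness analysis of a class of adaptive controllers for robotic manipulators," *Int. J. Robot. Res.*, vol. 9, 1990.

[11] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Syst. Control Lett.*, vol. 9, 1987.

[12] K. Glover, R. F. Curtain, and J. R. Partington, "Realisation and approximation of linear infinite-dimensional systems with error bounds," *SIAM J. Control Optim.*, vol. 26, 1988.

[13] G. Goranci, M. Henzinger, H. Räcke, S. Sachdeva, and A. R. Sricharan, "Electrical flows for polylogarithmic competitive oblivious routing," in *Proc. ITCS*, 2024.

[14] J. Nash, "Non-cooperative games," *Ann. Math.*, vol. 54, 1951.

[15] Y. Song, K. Zhao, and M. Krstic, "Adaptive control with exponential regulation in the absence of persistent excitation," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[16] S. Seiden, "Unfair problems and randomized algorithms for metrical task systems," *Inf. Comput.*, vol. 148, 1999.

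## Appendix

For a horizon $T$ and a gain $G$ on $[0,T]$, define
$$\mathcal J(s,w)\triangleq\int_s^T\|W(t)\Phi(t,s)w\|\,dt .$$

**Lemma 1.** *Let $w_i$ be finitely many unit vectors, and let $q_i$ be positive piecewise constant functions on $[0,T]$. Set $Q\triangleq\sum_iq_iw_iw_i^T$ and $q\triangleq\sum_iq_i$. Then (5) has a positive-definite solution on $[0,T]$, and*
$$\sum_i\int_0^Tq_i(s)\mathcal J(s,w_i)\,ds\le p\Big(2\int_0^Tq+\delta(p+2T)\Big). \tag{17}$$

*Proof:* The right side of the Riccati equation is locally Lipschitz in $S$. While $S\succ0$, one has $\dot S\preceq Q$ and
$$\frac{d}{dt}S^{-1}=-S^{-1}QS^{-1}+\frac{W^TW}{\rho}\preceq\frac{W^TW}{\delta}.$$
Thus $S$ and $S^{-1}$ remain bounded on $[0,T]$. Taking the trace in (5) gives
$$\operatorname{tr}\dot S=q-\frac{(\rho-\delta)^2}{\rho}\le q-\rho+2\delta ,$$
so that
$$\int_0^T\rho\le\int_0^Tq+\delta(p+2T). \tag{18}$$

For $s\le\tau\le t$, define
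$$f_\tau(t)\triangleq\frac{\|W(t)\Phi(t,\tau)S^{1/2}(\tau)\|_F}{\rho(t)},\qquad g_\tau(s)\triangleq\Big(\sum_i\frac{q_i(s)}{q(s)}\|S^{-1/2}(\tau)\Phi(\tau,s)w_i\|^2\Big)^{1/2}.$$
Along $\dot v=-GWv$, one has $\frac{d}{dt}(v^TS^{-1}v)\le-\|Wv\|^2/\rho$. Applying this to the solutions that start from the $p$ columns of $S^{1/2}(\tau)$ gives
$$\int_\tau^Tf_\tau^2\,\rho\,dt\le p. \tag{19}$$
The Riccati equation can also be written as $\dot S=-GWS-S(GW)^T+Q+\rho GG^T$. Hence
$$S(\tau)\succeq\int_0^\tau\Phi(\tau,s)Q(s)\Phi^T(\tau,s)\,ds .$$
Multiplying by $S^{-1/2}(\tau)$ on both sides and taking the trace gives
$$\int_0^\tau g_\tau^2\,q\,ds\le p. \tag{20}$$

The left side of (17) equals $\iint_{s\le t}\kappa(t,s)\,q(s)\rho(t)\,ds\,dt$, where
$$\kappa(t,s)\triangleq\sum_i\frac{q_i(s)\|W(t)\Phi(t,s)w_i\|}{q(s)\rho(t)} .$$
Factoring $\Phi(t,s)=\Phi(t,\tau)S^{1/2}(\tau)\cdot S^{-1/2}(\tau)\Phi(\tau,s)$ and using Jensen's inequality shows that
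$$\kappa(t,s)\le f_\tau(t)g_\tau(s)\qquad\text{for every }\tau\in[s,t].$$

The functions $F(s)\triangleq\int_0^sq$ and $P(t)\triangleq\int_0^t\rho$ are increasing and bi-Lipschitz. Change variables to $\xi=F(s)$ and $\eta=P(t)$, so that the integral becomes $\iint\kappa\,d\xi\,d\eta$. On the line $\xi+\eta=c$, select $\tau$ by $F(\tau)+P(\tau)=c$. Every point of this line with $s\le t$ satisfies
$$F(s)+P(s)\le c\le F(t)+P(t),$$
and therefore $s\le\tau\le t$. By the Cauchy–Schwarz inequality, (19), and (20), the integral of $\kappa\,d\xi$ over these points is at most $p$. Integrating over $0\le c\le F(T)+P(T)$ and using (18) proves (17). ∎

**Lemma 2.** *For all $T,\epsilon>0$, some gain of the form (5) satisfies $\mathcal J(s,w)\le2p+\epsilon$ for every $s\in[0,T]$ and every unit vector $w$.*

*Proof:* For all gains with $\|G\|\le1$, the function $\mathcal J$ is Lipschitz on the product of $[0,T]$ and the unit sphere. The Lipschitz constant depends only on $T$ and $\sup_{[0,T]}\|W\|$.

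Choose a finite partition of $[0,T]$ into intervals $I$ and a finite set of unit vectors $w_i$. For a pair $\nu=(I,i)$, let $\mathcal J_\nu$ be the mean of $\mathcal J(\cdot,w_i)$ over $I$. If both choices are sufficiently fine, then
$$\sup\mathcal J\le\max_\nu\mathcal J_\nu+\epsilon/2$$
for all such gains.

Given a probability vector $\pi=(\pi_\nu)$, use (5) with $q_i=(\pi_\nu+\delta)/|I|$ on $I$. Each $\mathcal J_\nu$ is then a continuous function of $\pi$. For a sufficiently small $\delta$, Lemma 1 gives
$$\bar{\mathcal J}(\pi)\triangleq\sum_\nu\pi_\nu\mathcal J_\nu(\pi)\le2p+\epsilon/2\qquad\text{for all }\pi .$$

Let $\Delta_\nu\triangleq\max\{\mathcal J_\nu-\bar{\mathcal J},0\}$ and $\Delta\triangleq\sum_\nu\Delta_\nu$. By Brouwer's theorem, the continuous map
$$\pi_\nu\mapsto\frac{\pi_\nu+\Delta_\nu}{1+\Delta}$$
of the simplex into itself has a fixed point. At that point, $\Delta_\nu=\pi_\nu\Delta$. If $\Delta>0$, then $\mathcal J_\nu>\bar{\mathcal J}$ whenever $\pi_\nu>0$, which contradicts the definition of $\bar{\mathcal J}$. Hence $\Delta=0$ and $\max_\nu\mathcal J_\nu\le2p+\epsilon/2$. ∎

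The last lemma is a version, for linear equations, of the linear lower bound in [9]. No priority is claimed for its order. A direct proof is given because Theorem 3 needs this particular form. The recursion follows the idea of unfair task systems [16].

**Lemma 3.** *For every $k\ge1$, there is a $(k,\,1+(k-1)/32)$-block.*

*Proof:* The case $k=1$ was given in Section V. Starting from a $(k,R)$-block with $R\ge1$, a $(k+1,R+1/32)$-block is constructed. Let $\bar b$ bound $\sum_i|b_i|$, let $h$ be a large integer, and set
$$M\triangleq\lceil9R^2\rceil,\qquad\phi\triangleq M^{-1/4},\qquad\tau\triangleq\phi/R,\qquad\delta\triangleq\tau/h .$$
A copy of the block with label $\beta$ consists of the equations
$$a_i^Tx-\delta\beta b_iz=\delta b_i,\qquad(x,z)\in\mathbb R^k\times\mathbb R .$$
Concatenate $3M$ groups of $h$ independent copies each. The first $M$ and last $M$ groups have label $0$. The middle groups have independent uniform labels $\beta_1,\dots,\beta_M\in\{-1,1\}$.

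*Cost of a causal rule.* By property 2, each group with label $0$ has expected cost at least $h\delta R=\phi$.

Consider a copy in a middle group with label $\beta$. Let $\Lambda$ be its cost, including the move into its first point. Let $r$ and $r'$ be the values of $|1+\beta z|$ just before the copy and at its end. Let $\Lambda_x$ be the cost of the $x$-components when $z$ is frozen at its value before the copy. Conditionally on the past and on $\beta$, property 2 gives $\mathbb E\Lambda_x\ge\delta Rr$.

Freezing $z$ changes the sum of residuals by at most $\delta\bar b\Lambda$. For $\psi\in[0,1]$, each move satisfies $\|(\Delta x,\Delta z)\|\ge\|\Delta x\|\cos\psi+|\Delta z|\sin\psi$. Therefore
$$(1+\delta\bar b)\Lambda\ge\Lambda_x\cos\psi+(r-r')\sin\psi .$$
For the $j$th copy of the group, take $\psi=\phi-j\delta R$. Concavity of the sine on $[0,1]$ gives
$$(1+\delta\bar b)\,\mathbb E\Lambda\ge\sin(\psi+\delta R)\,\mathbb Er-\sin\psi\,\mathbb Er' .$$
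Over $j=1,\dots,h$, the right sides telescope to $\sin\phi\;\mathbb E|1+\beta z_0|$, where $z_0$ is the value of $z$ before the group. Since $\beta$ is independent of $z_0$, this is at least $\sin\phi$. As $h\to\infty$, the total expected cost of every rule is thus at least
$$2M\phi+M\sin\phi-o(1)\ \ge\ \phi\big(3M-\sqrt M/6\big)-o(1), \tag{21}$$
where the error term does not depend on the rule.

*A feasible path.* Choose $z^*\in\{-1,1\}$ such that $z^*\sum_j\beta_j=-|\sum_j\beta_j|$. In each copy, follow $x=\delta(1+\beta z^*)\vartheta_i$. During the first $M$ groups, move $z$ from $0$ to $z^*$ in proportion to the distance traveled by $x$, or in one step if that distance is zero. Hold $z=z^*$ in the middle groups, and return to zero in the same manner in the last $M$ groups. This path satisfies all the equations, and it starts and ends at the origin.

In each outer part, the distance $X$ traveled by $x$ has mean at most $M\tau$ and variance $O(1/h)$. The expected length of that part is
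$$\mathbb E\sqrt{X^2+1}\le M\tau+\frac{1}{2M\tau}+o(1).$$
The middle part has expected length at most $\tau(M-\mathbb E|\sum_j\beta_j|)$. The sum of the labels has second moment $M$ and fourth moment at most $3M^2$, so Hölder's inequality gives $\mathbb E|\sum_j\beta_j|\ge\sqrt{M/3}$. Since $R^2\le M/9$, the total expected length is at most
$$\tau\Big(3M+\frac{R^2}{\sqrt M}-\sqrt{M/3}\Big)+o(1)\ \le\ \tau\big(3M-0.466\sqrt M\big)+o(1). \tag{22}$$

Because $M\le10R^2$, the limiting ratio of (21) to (22) is at least
$$R\Big(1+\frac{0.299}{3\sqrt M}\Big)\ge R+\frac{0.299}{3\sqrt{10}}>R+\frac1{32}.$$
Fix a sufficiently large $h$. Dividing the right sides of all equations, and the feasible path, by the bound in (22) gives the required block. ∎
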